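\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\hbt}{\boldsymbol{\hat\tau}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\zero}{\boldsymbol 0}
\newcommand{\tran}{\mathsf T}
\newcommand{\R}{\mathcal R}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{When Does Shrinkage Call for a Larger Control Arm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
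\maketitle

\begin{abstract}
A trial that compares $K$ treatments with a shared control can be designed to minimize the risk of a shrinkage estimator. Rosenman and Hunter found numerically that such designs give the control more units than the Neyman allocation does. For Bock's estimator, they proved an ordering of the derivatives of the risk at the Neyman allocation, valid for sufficiently weak signals.

We prove that the global risk minimizers enlarge the control arm, with no restriction on the signal. If $K\ge4$ and no treatment has a larger variance than the control, this holds for every vector of treatment effects if and only if the effective dimension at the Neyman allocation is at least two. For large $K$, the treatment variances may be as large as $cK^{1/3}$ times the control variance for any $c<(32/27)^{2/3}$. Both the exponent and the constant are sharp.

For weak signals, we replace the earlier variance condition by one that is necessary and sufficient for the derivative ordering, and we extend the ordering to the minimizers. We also treat the SURE-min estimator. Finally, with null effects and comparable variances, the optimal control share for Bock's estimator tends to one as $K$ grows, while the Neyman share tends to zero.
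\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The size of the control arm is a basic choice in a multi-armed trial, since its sampling error enters every estimated effect. The Neyman allocation settles this choice when effects are estimated by differences in means. If the estimates will be shrunk, the best allocation also depends on their correlation and on the effects themselves.

Suppose $n_0$ units receive the control and $n_k$ receive treatment $k=1,\dots,K$, with $\sum_j n_j=N$. The outcome variances are $V_0,\dots,V_K>0$, and the average treatment effects form a vector $\bt\in\mathbb R^K$. As in \citet{RH}, we model the difference-in-means estimator by
\begin{equation}\label{eq:model}
\hbt\sim\mathcal N(\bt,\bS),\qquad
\bS=\diag\Big(\frac{V_1}{n_1},\dots,\frac{V_K}{n_K}\Big)+\frac{V_0}{n_0}\boldsymbol 1\boldsymbol 1^\tran .
\end{equation}
Its squared-error risk $\tr(\bS)$ is minimized by the Neyman allocation $\bn^\star\propto(\sqrt{KV_0},\sqrt{V_1},\dots,\sqrt{V_K})$. The estimator of \citet{Bock} is
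\[
\boldsymbol{\hat\delta}_B=\Big(1-\frac{p-2}{\hbt^\tran\bS^{-1}\hbt}\Big)\hbt,
\qquad p=\frac{\tr(\bS)}{\lambda_{\max}(\bS)},
\]
where $p$ is called the effective dimension. Write $\R=\tr(\bS)+\Delta$ for its risk. An \emph{oracle allocation} $\bn^\dag$ is a global minimizer of $\R$ over positive real $n_0,\dots,n_K$ with sum $N$.

The main design result of \citet{RH} is their Lemma 5. It assumes $K\ge3$ and
\begin{equation}\label{eq:RHcond}
\max_{k\ge1}\sqrt{V_k}-\min_{k\ge1}\sqrt{V_k}\le\tfrac12\sqrt{KV_0}.
\end{equation}
It concludes that, for $\bt$ in some neighborhood of $\zero$,
\begin{align}
\frac{\partial\Delta}{\partial n_0}(\bn^\star)&<\min_{k\ge1}\frac{\partial\Delta}{\partial n_k}(\bn^\star),\label{eq:RH1}\\
\frac{\partial\Delta}{\partial n_l}(\bn^\star)&<\frac{\partial\Delta}{\partial n_k}(\bn^\star)
\quad\text{if } V_k<V_l,\ \ k,l\ge1.\label{eq:RH2}
\end{align}
A Taylor approximation then suggests that $n_0^\dag>n_0^\star$, and their computed allocations agree. The lemma does not prove this inequality, because $\R$ is not convex and $\bn^\dag$ need not be near $\bn^\star$. It also leaves the permitted signal strength unspecified.

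We address both gaps. Theorem~\ref{thm:main} proves $n_0^\dag>n_0^\star$ for every oracle allocation and every $\bt$, under conditions on the variances alone. Theorem~\ref{thm:sharp} shows that its bound on $\max_kV_k/V_0$ is asymptotically the best possible, and that \eqref{eq:RHcond} does not suffice for a result covering all $\bt$. Theorem~\ref{thm:weak} returns to weak signals and strengthens Lemma 5 in both its hypothesis and its conclusion.

Section~\ref{sec:lit} describes related work. Section~\ref{sec:risk} computes the gradient of the risk at any allocation and any signal. Section~\ref{sec:oracle} states the results on oracle allocations, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

Allocation for unbiased estimators is well understood. \citet{Neyman} sampled in proportion to standard deviations, and the square-root rule for a shared control is associated with \citet{Dunnett}. \citet{HJM} survey optimal designs for comparisons with a control, and \citet{FN} treat unequal variances. More recently, \citet{Yamin} considers shared-control designs in which the variances are learned from a pilot. In these problems, the variance being minimized does not involve $\bt$.

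A second line of work designs for a Bayes estimator. \citet{TY} derive Bayes A-optimal block designs for comparisons with a control, and \citet{You} derives stratified allocations under a prior estimated from earlier studies. Their criteria average over the effects. Ours is the frequentist risk of a nonlinear estimator at a fixed $\bt$.

That criterion appears in \citet{RM}, who shrink stratified experimental estimates toward observational ones and search numerically for a good design. The closest work is \citet{RH}, which introduced the shared-control problem studied here. We take from it the model and the integral form of the risk, which rests on \citet{Stein} and \citet{BK}. We also take the idea of comparing arms through the leading eigenvector of $\bS$, using the rank-one update formula of \citet{BNS}. We know of no earlier theorem on the global minimizers in this problem.

\section{The Risk of Bock's Estimator}\label{sec:risk}

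\subsection{Notation and Assumptions}

Throughout, $K\ge3$ and \eqref{eq:model} holds exactly. Unless stated otherwise, $j$ ranges over $0,\dots,K$, while $k$ and $l$ range over the active arms $1,\dots,K$. Put
\[
T=\tr(\bS),\qquad \lambda=\lambda_{\max}(\bS),\qquad \kappa=\bt^\tran\bS^{-1}\bt .
\]
A star marks a value at $\bn^\star$, so $\kappa^\star$ is the signal-to-noise ratio used by \citet{RH}. Note that $1<p<K$.

Rescaling the outcomes does not change the minimizers, so we take $KV_0/n_0^\star=1$. Define
\[
s_0=1,\qquad s_k=\sqrt{\frac{V_k}{KV_0}},\qquad r_j=\frac{n_j}{n_j^\star},\qquad a_j=\frac{s_j}{r_j}.
\]
Let $\be_1,\dots,\be_K$ be the standard basis and let $\be_0=\boldsymbol 1/\sqrt K$. For any $\boldsymbol x\in\mathbb R^K$, write $x_j=\be_j^\tran\boldsymbol x$, including when $j=0$. Then $\bS=\sum_ja_j\be_j\be_j^\tran$ and $T=\sum_ja_j$. The sample size constraint becomes $\sum_js_jr_j=\sum_js_j=T^\star$. Expanding the square shows that, whenever $\sum_js_jr_j\le T^\star$,
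\begin{equation}\label{eq:excess}
T-T^\star\ge\sum_j\frac{(a_j-s_j)^2}{a_j}.
\end{equation}

The entries of $\bS$ are positive, so $\lambda$ is simple and has a positive unit eigenvector $\bnu$. Put $w_j=\nu_j^2$, $\bar a=K^{-1}\sum_ka_k$ and $m=\bar a/a_0$. The eigenvalue equation $(\lambda-a_k)\nu_k=a_0\nu_0/\sqrt K$ and the bound $\lambda\ge\be_0^\tran\bS\be_0$ give $\lambda>\max_ka_k$ and
\begin{equation}\label{eq:eig}
\frac{w_k}{w_0}=\frac{a_0^2}{K(\lambda-a_k)^2},\qquad
\frac{a_0}{K}\sum_k\frac1{\lambda-a_k}=1,\qquad
\lambda\ge a_0(1+m),\qquad p\le\frac{1+Km}{1+m}.
\end{equation}

We describe the direction of the signal by $\bz=\sqrt{\lambda/\kappa}\,\bS^{-1}\bt$, taking $\bz=\bnu$ if $\bt=\zero$. Put
\[
y_j=\zeta_j^2,\qquad q=\bz^\tran\bS^2\bz/\lambda^2,\qquad u=1-q .
\]
Then $\sum_ja_jw_j=\sum_ja_jy_j=\lambda$, $\ 0<q\le1$, and $\|\bt\|^2=q\lambda\kappa$.

\subsection{An Exact Gradient}

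With $\phi(x)=x^{K/2-2}e^{-\kappa(1-x)/2}$, define the positive functions of $\kappa$
\[
A=\frac12\int_0^1\phi(x)\,dx,\qquad
(B,C,F)=\frac14\int_0^1(1,x,x^2)(1-x)\phi(x)\,dx,\qquad
D=\frac{B-C}2,\qquad E=\frac{C-F}2 .
\]
Also put $P=(K-p)B+u\kappa C$ and $\alpha_0=1-2(p-2)A+(p^2-4)B$.

\begin{lemma}\label{lem:grad}
The risk of Bock's estimator is
\begin{align}
\R&=T\alpha_0+(p^2-4)\|\bt\|^2C\label{eq:R1}\\
&=T-(p-2)\lambda\big\{p(2K-p-2)B+\big(p-2+(p+2)u\big)\kappa C\big\}.\label{eq:R2}
\end{align}
Its derivatives $G_j=\partial\R/\partial a_j$, at fixed $\bt$, are $G_j=\alpha+\beta w_j-\gamma y_j$, where
\[
\alpha=\alpha_0-2pP,\qquad \beta=2p^2P>0,\qquad
\gamma=(p-2)\kappa\big\{p(K-p)D+(pu-2q)\kappa E\big\}.
\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:grad}.
\end{proof}

The term $\beta w_j$ favors arms that load on the leading eigenvector, and it drives \eqref{eq:RH1} and \eqref{eq:RH2}. The term $\gamma y_j$ vanishes at $\bt=\zero$. Elsewhere it can have either sign and can work against the control. The next lemma bounds it uniformly in the signal. For $K\ge4$, let $\theta=\kappa/(K-4+\kappa)$, with $\theta=0$ if $\kappa=0$.

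\begin{lemma}\label{lem:coef}
Suppose $K\ge4$ and $p\ge2$.
\begin{enumerate}
\item[(i)] We have $(K-4)A\le1-\theta$ and
\[
\frac\gamma\beta\le\Big(1-\frac2p\Big)\Big(\theta-\frac{q\kappa^2E}{pP}\Big)<1 .
\]
\item[(ii)] If $\gamma<0$, then $\alpha>0$, $u<1/2$, and $|\gamma|/(\beta+|\gamma|)\le(1-2u)^2$.
\item[(iii)] Along any sequence with $\kappa/K\to\infty$, we have $B/C\to1$ and $\kappa E/C\to2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{app:coef}.
\end{proof}

\subsection{First-Order Conditions}

We work with the first-order conditions at the minimizer itself. They involve the weighted average
\[
\bar G=\frac1T\sum_ja_jG_j=\alpha+\frac{\beta-\gamma}{p}.
\]

\begin{lemma}\label{lem:foc}
We always have $\R\ge2T/K$, and oracle allocations exist. If $K\ge4$ and $p^\star\ge2$, then every oracle allocation satisfies $p\ge2$, $\R\le T^\star$, and
\[
G_j=\mu r_j^2\quad\text{for all } j,\qquad\text{where}\quad \mu=\bar G\,T/T^\star\ge\bar G>0 .
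\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:foc}.
\end{proof}

\section{Oracle Designs}\label{sec:oracle}

\subsection{Allocations at Any Signal-to-Noise Ratio}

Let $c_*=(32/27)^{2/3}\approx1.12$.

\begin{theorem}\label{thm:main}
For each $c\in(0,c_*)$ there is an integer $K_0(c)$ with the following property. Suppose $K\ge4$ and at least one of these conditions holds:
\begin{enumerate}
\item[(a)] $\max_kV_k\le V_0$;
\item[(b)] $V_1=\dots=V_K\le KV_0$;
\item[(c)] $\max_kV_k\le cK^{1/3}V_0$ and $K\ge K_0(c)$.
\end{enumerate}
If $p^\star\ge2$, then for every $\bt\in\mathbb R^K$, every oracle allocation has $n_0^\dag>n_0^\star$. If $p^\star<2$, then for some $\bt$, every oracle allocation has $n_0^\dag<n_0^\star$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

The cutoff $p^\star=2$ is the one above which Bock's estimator dominates $\hbt$ at the Neyman allocation. Under (a), (b) or (c), a designer who has that guarantee knows the direction of the optimal adjustment without knowing anything about $\bt$. For example, if all $K+1$ variances are equal, then $p^\star=\sqrt K$. The square-root rule then gives the control too few units for every $K\ge4$ and every $\bt$.

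Conditions (a)--(c) are more restrictive than \eqref{eq:RHcond}. Some further restriction is unavoidable, and the bound in (c) is sharp.

\begin{theorem}\label{thm:sharp}
Let $c>c_*$. For all large $K$, there are variances satisfying \eqref{eq:RHcond}, $p^\star>2$ and $\max_kV_k=cK^{1/3}V_0$, together with a vector $\bt$, for which every oracle allocation has $n_0^\dag<n_0^\star$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:sharp}.
\end{proof}

The example has strong, nearly equal effects and one treatment with very small variance. The bounds behind Theorem~\ref{thm:main} also give an explicit range of signals for the derivative inequality.

\begin{corollary}\label{cor:grad}
If $K\ge4$, $\max_kV_k\le V_0$ and $p^\star\ge2$, then \eqref{eq:RH1} holds whenever $\kappa^\star\le p^\star(K-p^\star)/2$. In particular, it holds whenever $\kappa^\star\le K-2$.
\end{corollary}
\begin{proof}
Appendix~\ref{app:cor}.
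\end{proof}

\subsection{Allocations for Weak Signals}

\subsubsection{Bock's Estimator}

When the signal is weak, much more heteroscedasticity can be allowed, and no condition on $p^\star$ is needed. Define
\[
H=\sum_{k=1}^K\frac{\sqrt{V_0}}{\sqrt{V_0}+\max_l\sqrt{V_l}-\sqrt{V_k}} .
\]

\begin{theorem}\label{thm:weak}
Fix $K\ge3$ and the variances. There is an $\epsilon>0$ such that the following hold whenever $\kappa^\star<\epsilon$.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:RH2} holds, and every oracle allocation has $n_k^\dag/n_k^\star<n_l^\dag/n_l^\star$ if $V_k<V_l$.
\item[(ii)] If $H>\sqrt K$, then \eqref{eq:RH1} holds, and every oracle allocation has $n_0^\dag/n_0^\star>\max_kn_k^\dag/n_k^\star$. In particular, $n_0^\dag>n_0^\star$.
\end{enumerate}
If $H\le\sqrt K$, then \eqref{eq:RH1} fails at $\bt=\zero$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:weak}.
\end{proof}

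To compare this with \eqref{eq:RHcond}, suppose that
\begin{equation}\label{eq:range}
\max_k\sqrt{V_k}-\min_k\sqrt{V_k}<\sqrt{KV_0}.
\end{equation}
Then $H>1+(K-1)/(1+\sqrt K)=\sqrt K$. If one standard deviation exceeds all the other active ones by exactly $\sqrt{KV_0}$, then $H=\sqrt K$. Thus the factor $1/2$ in \eqref{eq:RHcond} can be raised to any number below one, and no further. The criterion also covers arbitrarily large ranges: it holds whenever at least $\sqrt K$ active arms share the largest active variance.

\subsubsection{SURE-Min Estimator}

\citet{RH} study $\boldsymbol{\hat\delta}_S=(1-T/\|\hbt\|^2)\hbt$ through a heuristic moment-matching approximation. Their conclusion can be proved for the exact risk.

\begin{theorem}\label{thm:sure}
Fix $K\ge3$ and variances satisfying \eqref{eq:range}. For all sufficiently small $\kappa^\star$, the risk of $\boldsymbol{\hat\delta}_S$ attains its minimum over allocations. Every minimizer has $n_0/n_0^\star>\max_kn_k/n_k^\star$, and has $n_k/n_k^\star<n_l/n_l^\star$ if $V_k<V_l$.
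\end{theorem}
\begin{proof}
Appendix~\ref{app:sure}.
\end{proof}

\subsection{The Size of the Reallocation}

For Bock's estimator, the move away from the Neyman allocation can involve almost the whole sample.

\begin{theorem}\label{thm:size}
Let $\bt=\zero$, and suppose $1/M\le V_k/V_0\le M$ for all $k$, with $M$ fixed. As $K\to\infty$, every oracle allocation satisfies
\[
1-\frac{n_0^\dag}{N}=(1+o(1))\sqrt{\frac2K}\cdot\frac1K\sum_k\frac{V_k}{V_0}.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:size}.
\end{proof}

By comparison, $n_0^\star/N\le\sqrt{M/K}$. With many arms, an expansion around $\bn^\star$ therefore gives the correct direction of the change, although the optimum lies far from the point of expansion.

\section{Discussion}\label{sec:disc}

Designing for Bock's estimator enlarges the control arm at every signal, provided that $p^\star\ge2$ and the treatment variances are not too large. For many arms, the largest variance ratio that guarantees this is asymptotic to $(32/27)^{2/3}K^{1/3}$. For weak signals, the derivative ordering has an exact criterion, and the same criterion orders the optimal allocation ratios.

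Our results concern real-valued, non-adaptive allocations and untruncated estimators in the Gaussian model with known variances. They do not cover Dimmery's estimator or the sequential algorithm of \citet{RH}. We have not computed $K_0(c)$, so only conditions (a) and (b) of Theorem~\ref{thm:main} can be checked for a given trial. Finding the exact variance threshold for small $K$, and treating positive-part estimators, remain open.

\appendix
\addtocontents{toc}{\protect\setcounter{tocdepth}{-1}}

\section{Proof of Lemma \ref{lem:grad}}\label{app:grad}

Let $Q=\hbt^\tran\bS^{-1}\hbt$. Stein's identity gives \citep[Section 5.1]{RH}
\[
\R=T+(p^2-4)\,\Ex\big(\|\hbt\|^2/Q^2\big)-2(p-2)T\,\Ex(1/Q).
\]
Write $Q^{-1}=\int_0^\infty e^{-tQ}dt$ and $Q^{-2}=\int_0^\infty te^{-tQ}dt$, and substitute $x=1/(1+2t)$. The density of $\hbt$ multiplied by $e^{-tQ}$ equals $x^{K/2}e^{-\kappa(1-x)/2}$ times the $\mathcal N(x\bt,x\bS)$ density. Hence $\Ex(1/Q)=A$ and $\Ex(\|\hbt\|^2/Q^2)=TB+\|\bt\|^2C$. This proves \eqref{eq:R1}, and shows that $\R$ is smooth in $(a_0,\dots,a_K,\bt)$.

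Integrating the derivative of $x(1-x)^i\phi(x)$ over $[0,1]$, for $i=0,1,2$, yields
\begin{equation}\label{eq:id1}
1=(K-2+\kappa)A-2\kappa B,\qquad A=KB+\kappa C,\qquad 2C=(K-2)D+\kappa E .
\end{equation}
Since $B=C+2D$ and $C=F+2E$, these imply
\begin{equation}\label{eq:id2}
2B=(K+2)D+\kappa E,\qquad 1=K(K-2)B+2K\kappa C+\kappa^2F,
\end{equation}
and therefore
\begin{equation}\label{eq:alpha0}
\alpha_0=\{(K-p)^2+2(K-2)\}B+\{2(K-p)+4\}\kappa C+\kappa^2F .
\end{equation}
Substituting $A=KB+\kappa C$, $T=p\lambda$ and $\|\bt\|^2=q\lambda\kappa$ in \eqref{eq:R1} gives \eqref{eq:R2}.

Now view \eqref{eq:R1} as a function of $(T,p,\kappa)$. Its derivative in $T$ is $\alpha_0$. Using $A'=-B$, $B'=-D$, $C'=-E$ and the identities above, we find
\begin{align*}
\partial_p\R&=-2T(A-pB-q\kappa C)=-2TP,\\
\partial_\kappa\R&=(p-2)\lambda\{2pB-(p+2)(pD+q\kappa E)\}
=(p-2)\lambda\{p(K-p)D+(pu-2q)\kappa E\}.
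\end{align*}
Finally, $\partial T/\partial a_j=1$ and $\partial\lambda/\partial a_j=w_j$, so $\partial p/\partial a_j=(1-pw_j)/\lambda$. Also $\partial\kappa/\partial a_j=-\kappa y_j/\lambda$. The chain rule gives the formula for $G_j$. \qed

\section{Proof of Lemma \ref{lem:coef}}\label{app:coef}

(i) The bound $x\le e^{-(1-x)}$ gives $(K-4+\kappa)A\le1$, and hence $(K-4)A\le1-\theta$.

The derivative of $(1-x)^2\phi(x)$ has nonpositive integral over $[0,1]$. Using $1/x\ge1$ in the term that comes from differentiating $x^{K/2-2}$, we obtain $(K-4+\kappa)D\le2B$. Since $E\le D$, \eqref{eq:id1} gives $(K-2+\kappa)E\le2C$. Thus
\begin{equation}\label{eq:DE}
\kappa D\le2\theta B,\qquad\kappa E\le2\theta C .
\end{equation}
It follows that $\gamma\le(p-2)(2\theta pP-2q\kappa^2E)$. Divide by $\beta=2p^2P$.

(ii) If $\gamma<0$, then $(2q-pu)\kappa E>p(K-p)D$. In particular $2q-pu=2-(p+2)u>0$, so $u<1/2$. The Cauchy--Schwarz inequality gives $C^2\le BF$, which is equivalent to $C/E\ge B/D$. Hence $(2q-pu)\kappa C>p(K-p)B$, that is, $pP<2q\kappa C$. By \eqref{eq:alpha0}, $\alpha>\alpha_0-4\kappa C>0$.

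Next, $\beta\ge2p^2u\kappa C$, and \eqref{eq:DE} gives $|\gamma|\le2(p-2)(2q-pu)\kappa C$. Therefore
\[
\frac{\beta}{\beta+|\gamma|}\ge\frac{p^2u}{p^2u+(p-2)(2q-pu)}=\frac{p^2u}{2p-4q}\ge4qu=1-(1-2u)^2,
\]
where the last inequality follows from $(p-4q)^2\ge0$.

(iii) Use $D\le2B/\kappa$ in $C=B-2D$ and in $\kappa E=2C-(K-2)D$. \qed

\section{Proof of Lemma \ref{lem:foc}}\label{app:foc}

Comparing coefficients in \eqref{eq:id2} and \eqref{eq:alpha0} shows that $\alpha_0\ge2/K$. So $\R\ge2T/K$ when $p\ge2$, by \eqref{eq:R1}. Equation \eqref{eq:id2} also gives $\kappa C\le1/(2K)$. When $p<2$, \eqref{eq:R2} therefore gives
\begin{equation}\label{eq:smallp}
\R\ge T-\frac{\lambda(2-p)^2}{2K}\ge\frac{2T}{K}.
\end{equation}
Since $T\to\infty$ if any $r_j\to0$, minimizers exist. They also exist under the relaxed constraint $\sum_js_jr_j\le T^\star$.

Suppose $K\ge4$ and $p^\star\ge2$, and take a minimizer of the relaxed problem. By \eqref{eq:R2}, it has $\R\le\R^\star\le T^\star$. Suppose that it has $p<2$. Since $T^\star\ge2\lambda^\star\ge2\bnu^\tran\bS^\star\bnu=2\sum_js_jw_j$, we have
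\[
\lambda(2-p)=2\lambda-T\le\sum_j(2w_j-1)(a_j-s_j)\le\sum_j|a_j-s_j|\le\sqrt{T(T-T^\star)},
\]
by Cauchy--Schwarz and \eqref{eq:excess}. So $T-T^\star\ge\lambda(2-p)^2/2$, and \eqref{eq:smallp} gives $\R>T^\star$. This contradiction shows that $p\ge2$.

Because $\partial\R/\partial r_j=-G_js_j/r_j^2$, the Karush--Kuhn--Tucker conditions read $G_j=\mu r_j^2$ with $\mu\ge0$. If $\gamma<0$, then $G_j\ge\alpha>0$, so $\mu>0$. If $\gamma\ge0$, use $\sum_kw_k=1$, $\sum_ky_k\ge\bz^\tran\bS\bz/\lambda=1$ and $\beta>\gamma$ to obtain
\begin{equation}\label{eq:sphere}
\frac1K\sum_kG_k\le\alpha+\frac{\beta-\gamma}K<\bar G .
\end{equation}
The $G_j$ cannot then all vanish, so again $\mu>0$.

Every minimizer of the relaxed problem thus uses all $N$ units, and the two problems have the same minimizers. Lastly, $T\bar G=\mu\sum_ja_jr_j^2=\mu T^\star$, and $T\ge T^\star$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

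Put $b=K^{-1/2}$ under (a), $b=s_1$ under (b), and $b=\sqrt c\,K^{-1/3}$ under (c). Then $s_k\le b$ for all $k$. We take $K_0(c)$ large enough that $b\le1/5$ under (c), so $b\le1$ in every case.

In Sections~\ref{app:neg}--\ref{app:asy}, we assume that $p^\star\ge2$ and that some oracle allocation has $r_0\le1$, and we derive a contradiction. Unstarred quantities are evaluated at this allocation, to which Lemmas~\ref{lem:coef} and~\ref{lem:foc} apply. We have
\begin{equation}\label{eq:contra}
a_0\ge1,\qquad\sum_ks_k(r_k-1)=1-r_0\ge0 .
\end{equation}

\subsection{The case $\gamma<0$}\label{app:neg}

Put $\Gamma=\beta+|\gamma|$, $f=|\gamma|/\Gamma$, $\eta=\mu-\alpha$ and $\sigma=\sum_ks_k=T^\star-1$. The first-order conditions say that
\[
h_j:=\beta w_j+|\gamma|y_j=\eta+\mu(r_j^2-1).
\]
Since $\alpha>0$ and $T\ge T^\star$,
\[
\lambda\Gamma=\sum_ja_jh_j=\mu T^\star-\alpha T\le\eta(1+\sigma).
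\]
In particular, $0<\eta<\mu$. We bound $\sum_k\omega_kh_k$ from both sides, where
\[
\omega_k=\frac{s_k}{1+\max(r_k,1)}.
\]

\paragraph{Lower bound.} For every $r>0$,
\[
\frac{\eta+\mu(r^2-1)}{1+\max(r,1)}\ge\frac{15}{32}\eta+\Big(\mu-\frac\eta4\Big)(r-1).
\]
For $r\ge1$, this follows from $1/(1+r)\ge1/2-(r-1)/4$. For $r<1$, put $z=r-1$. The left side minus the right side is then $\eta/32+\eta z/4+\mu z^2/2\ge\eta(z+1/4)^2/2$. Multiplying by $s_k$, summing, and using \eqref{eq:contra}, we obtain
\begin{equation}\label{eq:lower}
\sum_k\omega_kh_k\ge\frac{15}{32}\eta\sigma\ge\frac{15}{32}\,\frac{\sigma}{1+\sigma}\,\lambda\Gamma .
\end{equation}

\paragraph{Upper bound.} From $a_j\ge s_j(2-r_j)$ and \eqref{eq:contra},
\[
\lambda\ge a_0+\bar a\ge1+\sigma/K+(1-r_0)(1-1/K)\ge1+\sigma/K .
\]
Let $x=b/(1+\sigma/K)\in(0,1)$, so that $s_k\le x\lambda$. Let $\bW=\diag(\omega_1,\dots,\omega_K)$. Since $\omega_k\le s_k/2$, we have $\bnu^\tran\bW\bnu\le x\lambda/2$.

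Also $1/\omega_k\ge1/a_k+1/s_k$ and $\diag(a_1,\dots,a_K)\preceq\bS$. Matrix inversion reverses the positive definite order, so
\[
\bW\preceq\big(\bS^{-1}+(x\lambda)^{-1}\bI\big)^{-1}.
\]
Let $\bS$ have eigenvalues $\lambda\ell_i$ and orthonormal eigenvectors $\boldsymbol v_i$. The weights $\pi_i=\ell_i(\boldsymbol v_i^\tran\bz)^2$ satisfy $\sum_i\pi_i=1$ and $\sum_i\pi_i\ell_i=q$. By convexity, $x/(x+\ell)\le1-\ell/(1+x)$ for $\ell\in[0,1]$. Hence
\[
\bz^\tran\bW\bz\le\lambda\sum_i\pi_i\frac{x}{x+\ell_i}\le\lambda\,\frac{x+u}{1+x}.
\]
Lemma~\ref{lem:coef}(ii) and the arithmetic--geometric mean inequality now give
\[
\frac{\sum_k\omega_kh_k}{\lambda\Gamma}\le(1-f)\frac x2+f\,\frac{x+u}{1+x}
\le\frac x2+\frac{(1-2u)^2(2u+x-x^2)}{2(1+x)}
\le\frac x2+\frac{2(1+x-x^2)^3}{27(1+x)}.
\]
We have $(1+x-x^2)^3\le\frac32(1+x)$. For $x\le1/3$, this holds because $(1+x-x^2)^2\le(11/9)^2<3/2$. For $x\ge1/3$, it holds because $(5/4)^3<2$. Combining with \eqref{eq:lower},
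\begin{equation}\label{eq:negkey}
\frac{15}{32}\,\frac{\sigma}{1+\sigma}\le\frac x2+\frac19 .
\end{equation}

\paragraph{Contradiction.} The assumption $p^\star\ge2$ gives $1+\sigma\ge2(1+\sigma/K)$, so $\sigma\ge K/(K-2)$. Thus
\[
\frac\sigma{1+\sigma}\ge\frac K{2(K-1)},\qquad x\le b\,\frac{K-2}{K-1}.
\]

Under (a), inserting these bounds in \eqref{eq:negkey} and multiplying by $2(K-1)$ gives
\[
\frac{71}{288}K+\frac29\le\sqrt K-\frac2{\sqrt K}.
\]
The right side is concave in $K$, so it is at most its tangent at $K=7$, namely $(9K+7)/(14\sqrt7)<0.243K+0.19$. The left side exceeds $0.246K+0.22$, a contradiction.

Under (b), $\sigma=Kb$ and $x=b/(1+b)\in[1/(K-1),1/2]$. The function $\sigma/(1+\sigma)=Kx/(1+(K-1)x)$ is concave in $x$, so it suffices to show that \eqref{eq:negkey} fails at both endpoints. At $x=1/(K-1)$, this follows from the calculation for (a), because $1\le(K-2)/\sqrt K$. At $x=1/2$, the left side is at least $3/8$ and the right side is $13/36<3/8$.

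Under (c), the left side of \eqref{eq:negkey} is at least $15/64$, and the right side is at most $1/10+1/9<15/64$.

\subsection{The case $\gamma\ge0$ under (a) or (b)}\label{app:pos}

Inequality \eqref{eq:sphere} and $\bar G\le\mu$ give $K^{-1}\sum_kr_k^2<1$, so $\sum_k(r_k-1)<0$. Under (b), this contradicts \eqref{eq:contra}.

The next three displays hold under both (a) and (c). By \eqref{eq:contra}, some active arm $k$ has $r_k=\max_jr_j\ge1$. Fix this $k$. Then $G_k=\max_jG_j\ge\mu$ and $a_k\le b\le ba_0$. Since $\gamma y_k\ge0$,
\begin{equation}\label{eq:deficit}
0\le\sum_ja_j(G_k-G_j)=T(G_k-\bar G)\le\lambda\{\beta pw_k-(\beta-\gamma)\}.
\end{equation}
By \eqref{eq:R1}, $T-T^\star\le T-\R\le2(p-2)AT$. Together with \eqref{eq:deficit} and Lemma~\ref{lem:coef}(i), this yields
\begin{equation}\label{eq:poskey}
p^2w_k\ge p\Big(1-\frac\gamma\beta\Big)\ge2+(p-2)(1-\theta)\ge2+\frac{K-4}2\Big(1-\frac{T^\star}T\Big).
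\end{equation}
In the other direction, \eqref{eq:eig} and $w_0\le1$ give
\begin{equation}\label{eq:Phi}
p\sqrt{w_k}\le\Phi(m):=\frac{1+Km}{\sqrt K\,(1+m)(1+m-b)} .
\end{equation}
We will also use the elementary bound
\begin{equation}\label{eq:quad}
\frac{1+Km}{(1+m)^2}=\frac K{1+m}-\frac{K-1}{(1+m)^2}\le\frac{K^2}{4(K-1)} .
\end{equation}

Now assume (a), so $b=K^{-1/2}\le1/2$. If $m\le b$, then
\begin{equation}\label{eq:smallm}
\Phi(m)\le\frac{b+m/b}{1-b+(2-b)m}\le\frac{1+b}{1+b-b^2}\le\frac65,
\end{equation}
because the first fraction increases in $m$. But \eqref{eq:poskey} requires $\Phi(m)\ge\sqrt2$, so $m>b$. Since $T=a_0(1+Km)\ge1+Km$ and $T^\star\le1+Kb$,
\[
\sqrt2\le\Phi(m)\le\frac{1+Km}{\sqrt K(1+b)}=\frac{1+Km}{1+Kb}\le\frac T{T^\star}.
\]
As $1-1/\sqrt2>2/7$, \eqref{eq:poskey} now gives $\Phi(m)^2\ge(K+10)/7$.

On the other hand, $m>b$ implies $1+m-b\ge(1+m)/(1+b)$. By \eqref{eq:quad} and $K-1=K(1-b^2)$,
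\[
\Phi(m)^2\le\frac K{16(1-b)^2}.
\]
This is at most $K/4$ for $4\le K\le8$, and at most $9K/64$ for $K\ge9$. In both ranges it is less than $(K+10)/7$, a contradiction.

\subsection{The case $\gamma\ge0$ under (c)}\label{app:asy}

If no suitable $K_0(c)$ exists, there is a sequence of counterexamples with $K\to\infty$ and $\gamma\ge0$. Limits below are taken along it. Note that $b\to0$, $Kb\to\infty$, and $Kb^3=c^{3/2}<32/27$. We keep the arm $k$ chosen in Section~\ref{app:pos}.

\paragraph{Step 1: the signal is strong.} Since $1+m-b\ge(1-b)(1+m)$, \eqref{eq:Phi} and \eqref{eq:quad} give $p^2w_k\le(1+o(1))K/16$. By \eqref{eq:poskey}, $T\le2T^\star=O(Kb)$ for large $K$. Next, $p\le T$ because $\lambda\ge1$, and \eqref{eq:eig} gives
\begin{equation}\label{eq:wk}
w_k\le\frac{w_k}{w_0}\le\frac1{K(1-b)^2}<\frac2K .
\end{equation}
So $p^2w_k=O(Kb^2)=o(K)$, and a second use of \eqref{eq:poskey} gives $T/T^\star\to1$. Therefore
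\begin{equation}\label{eq:pbound}
p\le(1+o(1))Kb,\qquad\bar a\le T/K\le(1+o(1))b .
\end{equation}
Inequality \eqref{eq:poskey} also gives $1-\theta\le pw_k=O(b)$. Hence $\kappa/K\to\infty$ and $K/\kappa=(1+o(1))(1-\theta)$. By Lemma~\ref{lem:coef}(i), $A=O(b/K)$. Since $P\le A$ by \eqref{eq:id1},
\[
\beta\le2p^2A=O(1),\qquad\mu\ge\bar G\ge\alpha\ge1-4pA=1-o(1).
\]

\paragraph{Step 2: the active arms contribute little to $\lambda$.} Every term of the sum in \eqref{eq:deficit} is nonnegative, and the sum is at most $\lambda\beta pw_k=O(b\lambda)$. If $r_l<1$, then
\[
a_l(G_k-G_l)\ge\mu a_l(1-r_l^2)\ge\mu(a_l-s_l).
\]
If $r_l\ge1$, then $a_l\le b$. So $\max_la_l=O(b\lambda)$. By \eqref{eq:eig} and $a_0\le\lambda$, we get $\max_lw_l\le(1+o(1))/K$. With \eqref{eq:pbound}, this gives
\begin{equation}\label{eq:rho}
\rho:=\frac1\lambda\sum_{l=1}^Ka_lw_l\le(1+o(1))b .
\end{equation}

\paragraph{Step 3: the direction of the signal.} From $G_0\le G_k$ we have $\gamma y_0\ge\beta(w_0-w_k)$. By \eqref{eq:wk} and $p<K$,
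\[
\frac\gamma\beta\cdot\frac{y_0}{w_0}>1-\frac2p\ge0 .
\]
So $y_0>0$, $\gamma>0$ and $p>2$. Lemma~\ref{lem:coef}(i) then gives
\begin{equation}\label{eq:ratio}
\frac{w_0}{y_0}\le\theta-\frac{q\kappa^2E}{pP}\le1 .
\end{equation}
Let $\bxi=(\nu_0/\zeta_0)\bz-\bnu$ and $t=(\bxi^\tran\bS\bxi/\lambda)^{1/2}$. Since $\xi_0=0$, Cauchy--Schwarz gives $|\bnu^\tran\bS\bxi|=|\sum_la_l\nu_l\xi_l|\le\lambda\sqrt\rho\,t$. Hence
\begin{equation}\label{eq:geom}
\frac{w_0}{y_0}=\frac{(\bnu+\bxi)^\tran\bS(\bnu+\bxi)}\lambda\ge1-2\sqrt\rho\,t+t^2\ge1-\rho .
\end{equation}
With \eqref{eq:ratio}, this shows that $t\le2\sqrt\rho\to0$. The matrix $\lambda\bS-\bS^2$ annihilates $\bnu$, and $u=\bz^\tran(\lambda\bS-\bS^2)\bz/\lambda^2$. So
\[
\frac{w_0}{y_0}\,u=\frac{\bxi^\tran(\lambda\bS-\bS^2)\bxi}{\lambda^2}\le t^2 .
\]
Thus $u\le t^2/(1-\rho)$, and $q\to1$.

\paragraph{Step 4: the constant.} Let $v=(t^2+1-\theta)^{1/2}\ge t$. By Lemma~\ref{lem:coef}(iii) and Steps 1 and 3,
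\[
\frac P{\kappa C}\le\frac{KB}{\kappa C}+u\le(1+o(1))v^2,\qquad\frac{q\kappa E}C\to2 .
\]
Combining these with \eqref{eq:ratio} and \eqref{eq:geom},
\[
\frac{2-o(1)}{pv^2}\le\frac{q\kappa^2E}{pP}\le\theta-1+2\sqrt\rho\,t-t^2\le2\sqrt\rho\,v-v^2 .
\]
The maximum of $2\sqrt\rho\,v^3-v^4$ over $v\ge0$ is $27\rho^2/16$. So $p\rho^2\ge32/27-o(1)$. But \eqref{eq:pbound} and \eqref{eq:rho} give $p\rho^2\le c^{3/2}+o(1)$, a contradiction. This completes the proof when $p^\star\ge2$.

\subsection{The case $p^\star<2$}

We use the following fact about strong signals, proved in Appendix~\ref{app:claim}.

\begin{claim}\label{claim:strong}
Fix $K\ge4$, the variances, and $\bt_0\ne\zero$. Suppose that
\[
L=p^2u(w_0-y_0)+(2p-4+4u)(y_0-1/p)
\]
is negative at $(\bn^\star,\bt_0)$. Then for all large $t$, every oracle allocation at $\bt=t\bt_0$ has $n_0^\dag<n_0^\star$.
\end{claim}

Since $0<s_k\le1$, condition \eqref{eq:range} holds, and so $H>\sqrt K$. The equivalence \eqref{eq:Hequiv} below, which uses only \eqref{eq:eig}, shows that $w_0>\max_kw_k$ at $\bn^\star$. Hence $w_0>\sum_ja_jw_j/T=1/p$ there. Take $\bt_0=\bnu^\star$. Then $u=0$ and $y_0=w_0$, so $L=2(p-2)(w_0-1/p)<0$. The claim applies. \qed

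\section{Proof of Claim \ref{claim:strong}}\label{app:claim}

For fixed $K$ and $\kappa\to\infty$, the substitution $z=\kappa(1-x)$ and dominated convergence give
\[
\kappa A\to1,\qquad\kappa^2B,\ \kappa^2C\to1,\qquad\kappa^3D,\ \kappa^3E\to2 .
\]
Take any sequence $t\to\infty$ and any corresponding oracle allocations. By \eqref{eq:R2}, $\R^\star\to T^\star$. So $T\le K\R^\star/2$ is bounded, and $\kappa\ge\|\bt\|^2/T\to\infty$. Then \eqref{eq:R2} gives $\R-T\to0$. Since $\R\le\R^\star$ and $T\ge T^\star$, it follows that $T\to T^\star$. By \eqref{eq:excess}, the allocations converge to $\bn^\star$.

The quantities $p,u,w_j,y_j$ are continuous in the allocation and do not depend on the scale of $\bt$. Hence $G_j\to1$, and
\[
\kappa\beta/2=p^2u+o(1),\qquad\kappa(\beta-\gamma)/2=2p-4+4u+o(1).
\]
Since $G_0-\bar G=\beta(w_0-y_0)+(\beta-\gamma)(y_0-1/p)$, we get $\kappa(G_0-\bar G)/2\to L<0$. The Lagrange conditions give $G_j=\mu r_j^2$ with $\mu=\bar GT/T^\star$. So eventually $r_0^2=G_0T^\star/(\bar GT)<1$. \qed

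\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Let $b=\sqrt c\,K^{-1/3}$ and $s_2=\dots=s_K=b$, and take
\[
\bt_0=K^{-1/2}\big(1,\,1-b/2,\,\dots,\,1-b/2\big)^\tran .
\]
We first evaluate $L$ at $\bS=\diag(s_1,b,\dots,b)+\be_0\be_0^\tran$ with $s_1=0$. This matrix is still positive definite and has positive entries.

The vector $\boldsymbol z=\bS^{-1}\bt_0$ is determined by $z_0=1$ and $z_k=-1/(2\sqrt K)$ for $k\ge2$. Also $1+b(1-1/K)\le\lambda\le1+b$. As $K\to\infty$,
\[
\kappa=\boldsymbol z^\tran\bS\boldsymbol z=1+\tfrac b4+o(b),\qquad\|\bt_0\|^2=1-b+o(b),\qquad\lambda=1+b+o(b),\qquad p\sim Kb .
\]
Therefore
\[
y_0=\frac\lambda\kappa=1+\tfrac34b+o(b),\qquad u=1-\frac{\|\bt_0\|^2}{\lambda\kappa}=\tfrac94b+o(b).
\]
Since $w_0\le1$,
\[
\frac Lp\le-pu(y_0-1)+2+o(1)=2-\frac{27}{16}c^{3/2}+o(1).
\]
This is negative for large $K$. For each such $K$, continuity gives $L<0$ and $p^\star>2$ for all small $s_1>0$. Condition \eqref{eq:RHcond} holds once $b\le1/2$. Claim~\ref{claim:strong} completes the proof. \qed

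\section{Proof of Corollary \ref{cor:grad}}\label{app:cor}

Work at $\bn^\star$ with $b=K^{-1/2}$. There $a_0=1$ and every $a_k\le b$, so $m\le b$. The bounds \eqref{eq:Phi} and \eqref{eq:smallm} then apply to every $k$ and give $p^2w_k<2$.

If $\kappa\le p(K-p)/2$, then $\gamma\ge0$, because $E\le D$. Lemma~\ref{lem:coef}(i) gives $\beta-\gamma\ge2\beta/p$. Hence $G_k-\bar G\le\beta(w_k-2/p^2)<0$ for all $k$. As $\bar G$ is a weighted average of the $G_j$, we have $G_0>\bar G>\max_kG_k$. This is \eqref{eq:RH1}, since
\begin{equation}\label{eq:convert}
\frac{\partial\Delta}{\partial n_j}(\bn^\star)=-\frac{G_j-1}{n_0^\star}.
\end{equation}
Finally, \eqref{eq:eig} gives $p\le\sqrt K\le K-2$. With $p\ge2$, this implies $p(K-p)/2\ge K-2$. \qed

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

\paragraph{Derivatives at $\bt=\zero$.} Here $G_j=\alpha+\beta w_j$ with $\beta>0$, at every allocation. By \eqref{eq:eig}, the active $G_k$ are ordered exactly as the $a_k$, including ties.

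Let $a_{\max}=\max_ka_k$. Again by \eqref{eq:eig}, $w_0>\max_kw_k$ if and only if $\lambda>a_{\max}+a_0/\sqrt K$. The function $z\mapsto(a_0/K)\sum_l(z-a_l)^{-1}$ strictly decreases for $z>a_{\max}$ and equals one at $\lambda$. Thus
\begin{equation}\label{eq:Hequiv}
w_0>\max_kw_k\quad\Longleftrightarrow\quad\sum_l\frac1{1+\sqrt K\,(a_{\max}-a_l)/a_0}>\sqrt K .
\end{equation}
At $\bn^\star$, the sum equals $H$. By \eqref{eq:convert}, at $\bt=\zero$ inequality \eqref{eq:RH2} always holds, and \eqref{eq:RH1} holds exactly when $H>\sqrt K$.

\paragraph{Minimizers at $\bt=\zero$.} A minimizer satisfies $G_j=\mu r_j^2$ for some $\mu$. The risk is homogeneous of degree one in $(a_0,\dots,a_K)$, so $\mu T^\star=\sum_ja_jG_j=\R>0$. Hence the $r_j$ are ordered as the $G_j$. Among active arms, $a_k$, $r_k$ and $s_k=a_kr_k$ therefore all have the same order. This proves (i) at $\bt=\zero$.

Let arm $k$ have the largest active variance, and suppose $r_0\le r_k$. Since $r_l\le r_k$ for every $l$,
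\begin{equation}\label{eq:contract}
\frac{a_{\max}-a_l}{a_0}=r_0\Big(\frac{s_k}{r_k}-\frac{s_l}{r_l}\Big)\le\frac{r_0}{r_k}(s_k-s_l)\le s_k-s_l .
\end{equation}
The sum in \eqref{eq:Hequiv} is then at least $H$. If $H>\sqrt K$, we get $w_0>w_k$ and so $r_0>r_k$, a contradiction. Thus $r_0>\max_lr_l$. The $r_j$ have weighted mean one, so $r_0>1$.

\paragraph{Small signals.} The strict derivative inequalities persist near $\bt=\zero$ by smoothness. Suppose one of the finitely many inequalities for minimizers failed along a sequence $\bt\to\zero$. Since $2T/K\le\R\le\R^\star$, these minimizers lie in a compact set of positive allocations. By continuity, a limit point is a minimizer at $\bt=\zero$, and it violates the same strict inequality. This is impossible. \qed

\section{Proof of Theorem \ref{thm:sure}}\label{app:sure}

Let $\R_S$ be the risk of $\boldsymbol{\hat\delta}_S$. At $\bt=\zero$,
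\[
\R_S=T^2\,\Ex\|\hbt\|^{-2}-T=T^2\int_0^\infty\det(\bI+2t\bS)^{-1/2}\,dt-T .
\]
Up to an additive term that does not depend on $j$, the derivative $G_j^S=\partial\R_S/\partial a_j$ is
\[
-T^2\int_0^\infty t\,Q_j(t)\det(\bI+2t\bS)^{-1/2}\,dt,\qquad Q_j(t)=\be_j^\tran(\bI+2t\bS)^{-1}\be_j .
\]
The integral converges, locally uniformly in $\bS$, because $tQ_j(t)$ is bounded and $K\ge3$.

Put $d_k=1/(1+2ta_k)$, $g=2ta_0/K$ and $Z=1+g\sum_ld_l$. The Sherman--Morrison formula gives $ZQ_0=K^{-1}\sum_ld_l$ and $ZQ_k=d_k(1+g\sum_{l\ne k}d_l)$. Consequently, with sums over active arms,
\[
Z(Q_k-Q_l)=(d_k-d_l)\Big(1+g\sum_{i\ne k,l}d_i\Big),\qquad
KZ(Q_k-Q_0)=2t\sum_{l\ne k}d_kd_l\,(a_0+a_l-a_k).
\]
So the active $G^S_k$ are ordered as the $a_k$. Moreover, $G_0^S>G_k^S$ whenever $a_k-a_l<a_0$ for all $l$.

As in Appendix~\ref{app:weak}, homogeneity gives $G_j^S=\mu r_j^2$ with $\mu>0$ at a minimizer, so $a_k$, $r_k$ and $s_k$ have the same order. Let arm $k$ have the largest active variance. If $r_0\le r_k$, then \eqref{eq:contract} and \eqref{eq:range} give $a_k-a_l<a_0$ for all $l$. This implies $r_0>r_k$, a contradiction. Both orderings therefore hold for any minimizer at $\bt=\zero$.

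It remains to prove existence and to pass to small signals. The risk $\R_S$ is continuous in $\bt$ and positive definite $\bS$ by dominated convergence, since $\|\boldsymbol x\|^{-2}$ is locally integrable for $K\ge3$.

There is also an $\epsilon'>0$ such that $\R_S\ge\epsilon'T$ whenever $\|\bt\|^2\le\epsilon'T$. If not, rescale to $T=1$ and take a sequence with $\bt\to\zero$, $\R_S\to0$ and $\bS\to\bS_\infty$, where $\tr(\bS_\infty)=1$. Write $\hbt=\bt+\bS^{1/2}\boldsymbol U$ with $\boldsymbol U$ standard normal. Fatou's lemma gives $\Ex(\|\boldsymbol X\|-\|\boldsymbol X\|^{-1})^2=0$ for $\boldsymbol X\sim\mathcal N(\zero,\bS_\infty)$, which is impossible.

Since $T\ge T^\star$, this lower bound applies to all allocations once $\bt$ is small. Minimizers thus exist and stay in a compact set. The last paragraph of Appendix~\ref{app:weak} now applies to $\R_S$. \qed

\section{Proof of Theorem \ref{thm:size}}\label{app:size}

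In this proof, rescale the outcomes so that $KV_0=N$, and put $v_k=V_k/V_0$. The coefficients in $\bS=\sum_ja_j\be_j\be_j^\tran$ become $a_0=N/n_0\ge1$ and $a_k=v_kN/(Kn_k)$. At $\bt=\zero$, \eqref{eq:R1}, \eqref{eq:id2} and \eqref{eq:alpha0} give
\[
J:=K(K-2)\R=T\{(K-p)^2+2(K-2)\}.
\]

For large $K$, there is an allocation with every $a_k=\sqrt{K/2}$. It has $a_0\to1$ and $K-p=(K-1)/(1+m)\sim\sqrt{2K}$, so $J\sim\sqrt8\,K^{5/2}$. An oracle allocation therefore has $J\le(1+o(1))\sqrt8\,K^{5/2}$.

Every allocation has $T\ge(KM)^{-1}\sum_kN/n_k\ge K/M$. So an oracle allocation has $(K-p)^2=O(K^{3/2})$, and $p\sim K$. By \eqref{eq:eig}, $K-p\ge(K-1)/(1+m)$. Hence $m\to\infty$, and
\[
J\ge a_0Km\Big\{\frac{(K-1)^2}{(1+m)^2}+2(K-2)\Big\}=(1+o(1))\,a_0K^2\Big(\frac Km+2m\Big).
\]
The last factor has minimum $\sqrt{8K}$, attained at $m=\sqrt{K/2}$. The two bounds on $J$ thus force $a_0\to1$ and $m\sim\sqrt{K/2}$. Consequently $\bar a\sim\sqrt{K/2}$ and $\lambda=T/p\sim\bar a$.

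By Appendix~\ref{app:weak}, an active arm with the largest variance has the largest $a_k$ and the largest $r_k$. Therefore $a_k/a_{\max}\ge s_k/\max_ls_l\ge1/M$, and $a_k\ge\bar a/M$ for all $k$. It follows that
\[
0\le\frac1K\sum_kv_k\Big(\frac1{a_k}-\frac1\lambda\Big)\le M^2\,\frac{\lambda-\bar a}{\lambda\bar a}=o(K^{-1/2}).
\]
Since $1-n_0/N=K^{-1}\sum_kv_k/a_k$ and $\lambda\sim\sqrt{K/2}$, the result follows. \qed

\end{document}
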